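# Local Backbones of Random Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a backbone of a CNF formula is the least number of clauses that force it. Its iterative order is the least number of clauses needed per step when earlier backbones may be instantiated. We study both quantities in planted random $d$-CNF formulas with $n$ variables and $\Theta(\Delta n)$ clauses, where $d\ge3$ is fixed and $\Delta$ lies between a large constant and $n^{d-2}$. Let $s=n/\Delta^{1/(d-2)}$. The following hold with high probability. If $s\to\infty$, then for most variables both quantities lie between $\Omega(s)$ and $s\,e^{O(\sqrt{\ln\Delta})}$. The same bounds hold for the smallest unsatisfiable subset of an unplanted formula, which determines the exponent of $\Delta$. If in addition $s=o(\ln n)$, we determine the iterative order up to a constant factor and the typical order asymptotically; their ratio is unbounded. If $s\ge\ln^2n$, generalized unit propagation finds most backbones at level $\Theta(s/\ln\Delta)$, and the smallest tree-like resolution refutation of an unplanted formula has size $2^{\Theta(s/\ln\Delta)}$. This improves the exponent in the upper bound of Beame, Karp, Pitassi and Saks by a factor of order $\ln\Delta$.

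## 1 Introduction

A variable is a *backbone* of a formula if all satisfying assignments agree on it. De Haan, Kanj and Szeider [9] considered three ways of measuring how local the reason for a backbone is.

- The *order* is the size of a smallest set of clauses that forces the variable.
- The *iterative order* is the least $k$ such that the variable is reached by repeatedly instantiating backbones of order at most $k$.
- The *level* is the least $k$ such that Kullmann's generalized unit propagation $r_k$ [14] assigns the variable.

In their experiments, structured instances had many backbones of small order. In random instances they found none, with or without iteration. This suggests a quantitative question: *how local are the backbones of a random formula, and does iteration ever help?*

**Random Formulas.** We consider formulas with $n$ variables and $\Theta(\Delta n)$ random clauses of size $d\ge3$. For backbones we use planted formulas, which are satisfiable. For the companion notion of small unsatisfiable subsets we use unplanted formulas. The relevant scale is
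$$s=n/\Delta^{1/(d-2)}.$$

The classical sparsity argument [3, 7] shows that $o(s)$ clauses force nothing. On the other hand, any fixed set of $Cn/\Delta^{1/(d-1)}$ variables, for a large constant $C$, induces a formula above the satisfiability threshold. For a 3-CNF formula with $n^{3/2}$ clauses, these arguments place the size of a smallest unsatisfiable subset between $\Omega(n^{1/2})$ and $O(n^{3/4})$. We show that it is $n^{1/2+o(1)}$.

**Results.** Table 1 summarizes our results on backbones.

| Range | Measure | Value | |
|---|---|---|---|
| $s\to\infty$ | order, iterative order | between $\Omega(s)$ and $s\,e^{O(\sqrt{\ln\Delta})}$ | Thm 1 |
| $s=O(1)$ | iterative order | bounded in probability | Thm 2 |
| $s\to\infty$, $s\le c\ln n$ | iterative order | $\Theta(s)$ | Thm 2 |
| $s=o(\ln n)$ | order | $(1\pm\varepsilon)\dfrac{\ln n}{(d-2)\ln((\ln n)/s)}$ | Thm 3 |
| $s\ge\ln^2n$ | level | $\Theta(s/\ln\Delta)$ | Thm 4 |

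*Table 1. Planted formulas with $\Delta_0(d,\varepsilon)\le\Delta\le n^{d-2}$. The bounds hold with high probability for all but $\varepsilon n$ variables. Here $c>0$ is a small constant.*

So iteration can help by an unbounded factor. At $\Delta=n^{d-2}$ the iterative order is bounded in probability, whereas the typical order grows like $\ln n/\ln\ln n$. However, iteration does not change the exponent of $\Delta$. For $s\ge\ln^2n$, generalized unit propagation gains a factor $\Omega(\ln\Delta)$ over both notions of order.

Theorems 1 and 3 also bound the smallest unsatisfiable subset of an unplanted formula. Theorem 4 also determines its tree-like resolution complexity, up to a constant factor in the exponent. The factor $e^{O(\sqrt{\ln\Delta})}$ in Theorem 1 is a gap that we do not close in general.

**Related Work.** The worst-case complexity of finding local backbones and small unsatisfiable subsets is studied in [9, 10]. Work on random formulas has mostly concerned the number of backbones; see for instance [5, 8]. We know of no earlier estimates of their order or iterative order beyond the two arguments above.

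Beame, Karp, Pitassi and Saks [3] gave tree-like refutations of size $2^{O(s)}n^{O(1)}$. For $d=3$, Ben-Sasson and Galesi [4] proved a lower bound of $\exp(\Omega(n/\Delta^{1+\delta}))$ for every fixed $\delta>0$. Our lower bounds use the sparsity argument of [3, 7] and the matching argument of [4], with adjusted parameters. Our main contribution is the upper bounds.

The constructions borrow several ideas. The paths in Section 3 are the textbook encoding of a long clause by short ones. The cycles in Section 4 resemble those of Chvátal and Reed [6] for 2-CNF formulas. In bootstrap percolation, well-chosen seeds are known to save a logarithmic factor over typical seeds [2, 11]. Sections 4 and 5 exploit a similar effect, but must handle both values of every branching variable.

## 2 Preliminaries

### 2.1 CNF Formulas and Local Backbones

A *clause* is a set of literals on distinct variables, and a *formula* is a set of clauses. The empty clause is $\bot$. For a set $E$ of literals, $\overline E$ is the set of their complements. We write $\varphi|_\alpha$ for the result of instantiating a partial assignment $\alpha$ in $\varphi$.

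Let $\varphi$ be satisfiable. The *order* of $x$ is the least size of a subset of $\varphi$ that entails $x$ or $\neg x$. The *iterative order* of $x$ is the least $k$ for which there are literals $l_1,\dots,l_t$, with $l_t\in\{x,\neg x\}$, such that each $l_i$ is entailed by at most $k$ clauses of $\varphi|_{l_1,\dots,l_{i-1}}$. Both are infinite if $x$ is not a backbone. The iterative order of $x$ is at most its order, and at least the minimum order of any variable.

Tarsi's Lemma [1] says that a minimally unsatisfiable formula has more clauses than variables. If $\psi\subseteq\varphi$ is a minimal set entailing a literal $l$, then $\psi\cup\{\{\overline l\}\}$ is minimally unsatisfiable. Hence $\psi$ has at least as many clauses as variables.

Let $r_0(\varphi)=\{\bot\}$ if $\bot\in\varphi$, and $r_0(\varphi)=\varphi$ otherwise. For $k\ge1$, the mapping $r_k$ repeatedly instantiates a literal $l$ with $r_{k-1}(\varphi|_{\overline l})=\{\bot\}$, for as long as one exists. The *level* of $x$ is the least $k$ for which this process assigns $x$. The order of the instantiations is immaterial. We use two further facts from [12, 14].

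- **(R1)** If $r_k(\varphi)=\{\bot\}$, then $r_k(\varphi|_\alpha)=\{\bot\}$ for every $\alpha$.
- **(R2)** $r_k(\varphi)=\{\bot\}$ if and only if $\varphi$ has a tree-like resolution refutation of Horton–Strahler number at most $k$.

A tree of Horton–Strahler number $k$ has at least $2^k$ leaves. If $\varphi$ has a decision tree of depth $h$ whose leaves are refuted by unit propagation, then $r_{h+1}(\varphi)=\{\bot\}$, and $\varphi$ has a tree-like refutation of size $O(n2^h)$.

A *definite clause* has exactly one positive literal, its *head*. Its other variables form its *body*. Given a set of definite clauses, call a set $Z$ of variables *closed* if no clause has its head in $Z$ and its whole body outside $Z$. The false variables of any satisfying assignment form a closed set.

**Observation 1.** *Let $w>0$. If no closed set has size in $[w,2w]$, then all closed sets of size at most $2w$ lie in a single set of size less than $w$.*

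*Proof.* Unions of closed sets are closed. The union of two closed sets of size less than $w$ has size less than $2w$, and hence less than $w$. Now use induction. ∎

### 2.2 Random Formulas

Fix $d\ge3$ and $0<\varepsilon\le1/4$, and put $q=d-2$. The formula $U=U(n,p)$ contains each clause of size $d$ on $n$ variables independently with probability $p$. The *planted* formula $P=P(n,p)$ consists of the clauses of $U$ that have a positive literal. It is satisfied by the all-true assignment. We write
$$\Delta=pn^{d-1},\qquad s=n/\Delta^{1/q},\qquad L=\ln(n/s)=(\ln\Delta)/q .$$
Thus $pn=s^{-q}$.

Throughout, $\Delta_0\le\Delta\le n^q$, where $\Delta_0$ is sufficiently large in terms of $d$ and $\varepsilon$. So $s\ge1$ and $L$ is large. Unspecified constants depend only on $d$ and $\varepsilon$. "Whp" means with probability tending to $1$ as $n\to\infty$.

The formula $P(n,p)$ contains the union of four independent copies of $P(n,p/4)$. Replacing $p$ by $p/4$ changes $s$ by a constant factor, which does not affect our upper bounds. We may therefore use up to four independent *copies* of $P$ in an upper bound proof.

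We use $\binom tq\ge(t/q)^q$ for $t\ge q$, and $1-(1-p)^N\ge\frac12\min(1,pN)$. A binomial random variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

Finally, let $X$ count the members of an indexed family of clause sets that are contained in $U$, and let $\mu=\mathbb EX$. Let $\Lambda$ be the sum, over ordered pairs of members that share a clause, of the probability that both are contained in $U$. Equal pairs are included. Then
$$\operatorname{Var}X\le\Lambda,\qquad \Pr[X=0]\le e^{-\mu^2/\Lambda}\le\Lambda/\mu^2. \tag{1}$$
The exponential bound is Janson's inequality [13, Theorem 2.18].

## 3 Local Backbones and Small Unsatisfiable Subsets

We begin with the counting on which the lower bounds rest.

**Lemma 1.** *The expected number of subsets of $U$ with $m$ clauses and $v$ variables is at most $(n/m)^{v-m}(Cm/s)^{qm}$, for a constant $C$.*

*Proof.* We may assume $v\le dm$. The expectation is at most
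$$\Big(\frac{en}v\Big)^v\Big(\frac{e(2dm)^dp}m\Big)^m .$$
Now use $(em/v)^v\le e^m$ and $p=1/(ns^q)$. ∎

**Lemma 2.** *There is $c>0$ such that, if $s\to\infty$, then whp every subset of $U$ with $m$ clauses, $1\le m\le cs$, has more than $(1+1/L)m$ variables.*

*Proof.* If $m\le s$ and $v\le(1+1/L)m$, then
$$(n/m)^{v-m}\le(n/m)^{m/L}\le e^m(s/m)^{m/2}.$$
By Lemma 1, the expected number of violating sets of size $m$ is at most $(C'm/s)^{m/2}$. For $m\le s/(4C')$ this is at most $2^{-m}$, and for each fixed $m$ it tends to $0$. So the sum over these $m$ tends to $0$. ∎

Next we show that a large multiple of $s$ true variables forces most other variables at little extra cost.

**Lemma 3.** *There is a constant $K$ with the following property. Let $T$ be a fixed set of $2t$ variables, where $t\ge2Ks$, and let $\gamma=(t/(Ks))^q$. With probability at least $1-e^{-t}-ne^{-\varepsilon n/16}$, all but at most $\varepsilon n$ variables can each be derived from $T$ by unit propagation with at most $\log_\gamma n+K$ definite clauses of $P$.*

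*Proof.* Choose $K$ so that $\varepsilon(K/q)^q\ge16$ and $K\ge1+4/\varepsilon$. Split $T$ into sets $T'$ and $V_0$ of size $t$. While more than $\varepsilon n$ variables lie outside $T'\cup V_0\cup\dots\cup V_i$, let $V_{i+1}$ consist of those outside variables $x$ for which $P$ contains a clause
$$\{x,\neg y\}\cup\overline E,\qquad y\in V_i,\quad E\subseteq T',\quad |E|=q .$$
These clauses have not been examined before. So, given the past, $|V_{i+1}|$ is binomial with mean at least
$$\frac{\varepsilon n}2\min\Big(1,\ p|V_i|\binom tq\Big)\ \ge\ \min\Big(\frac{\varepsilon n}2,\ 8\gamma|V_i|\Big).$$

If $|V_i|\ge\min(\varepsilon n/4,t\gamma^i)$, then the corresponding inequality for $i+1$ fails with probability at most $e^{-\varepsilon n/16}+e^{-t\gamma^{i+1}}$. Since $\gamma\ge2$, these probabilities sum to at most $e^{-t}+ne^{-\varepsilon n/16}$.

If none of the inequalities fails, the process stops within $\log_\gamma n+1+4/\varepsilon$ steps. Each variable of $V_i$ is derived with $i$ clauses. ∎

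The main task is to force the first variables. A fixed set of not many more than $s$ variables spans too few clauses for this. We use paths through outside variables to simulate clauses of length about $q\sqrt L$ on the set.

Let $j=\lceil\sqrt L\rceil$ and $n'=\lfloor n/(2j)\rfloor$. Let $M$ be the least integer such that
$$g:=n'p\binom Mq\ \ge\ e^j .$$
Then $g=O(e^j)$ and $M=\Theta(s(je^j)^{1/q})$. In particular $M\to\infty$, the ratio $M/s$ is large, and $8M\le n'$.

Fix disjoint sets of variables $S,Y_1,\dots,Y_{j-1}$ with $|S|=8M$ and $|Y_i|=n'$. A *path* is a sequence of $j$ clauses of size $d$ of the form
$$E_1\cup\{y_1\},\quad E_2\cup\{\neg y_1,y_2\},\quad\dots,\quad E_j\cup\{\neg y_{j-1}\},$$
where $y_i\in Y_i$ and each $E_i$ consists of literals on $S$. A path entails the disjunction of the literals in $E_1\cup\dots\cup E_j$.

A *triple* $(A_0,A_1,A_2)$ consists of three sets of $M$ literals, on $3M$ distinct variables of $S$. A path *fits* the triple if every $E_i$ contains $q$ literals of $A_1$, the remaining literal of $E_1$ is in $A_0$, and the remaining literal of $E_j$ is in $A_2$.

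**Lemma 4.** *Whp $U$ contains a fitting path for every triple, and it contains at most $s\,e^{O(\sqrt L)}$ paths in total.*

*Proof.* Fix a triple. The expected number of fitting paths is
$$\mu=M^2g^j/n'\ \ge\ M^2e^L/n=M^2/s .$$

For nonempty $J\subseteq\{1,\dots,j\}$, consider the restrictions of all possible fitting paths to the positions in $J$. Let $\mu_J$ be the expected number of these restrictions contained in $U$. A clause determines its position in a path, and all restrictions to $J$ have equally many extensions. Hence the pairs of paths that share exactly the positions in $J$ contribute at most $\mu^2/\mu_J$ to $\Lambda$.

If $J$ is a proper subset, then $\mu_J$ is a product over the maximal intervals of $J$. An interval of length $i$ contributes $Mg^i$ if it contains $1$ or $j$, and $n'g^i$ otherwise. So $\mu_J\ge Mg^{|J|}$. Since $L$ is large,
$$\frac\Lambda{\mu^2}\le\frac s{M^2}+\frac{(1+1/g)^j-1}M\le\frac1{17M}.$$
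There are at most $7^{8M}\le e^{16M}$ triples. The first assertion follows from (1) and a union bound.

The expected number of all paths is at most
$$(16M)^{qj+2}(n')^{j-1}p^j\ \le\ \frac{M^2}{n'}\,e^{j^2+O(j)}\ =\ s\,e^{O(j)}.$$
Here we used $M=se^{O(j)}$, $n=se^L$ and $j^2=L+O(j)$. The estimate for $\Lambda/\mu^2$ also holds for the family of all paths, because its restrictions again have equally many extensions and each $\mu_J$ is only larger. Chebyshev's inequality gives the second assertion. ∎

**Theorem 1.** *Suppose $\Delta\ge\Delta_0$ and $s\to\infty$. There are constants $c,C>0$ such that whp:*

1. *every variable of $P$ has iterative order greater than $cs$;*
2. *all but at most $\varepsilon n$ variables of $P$ have order at most $s\,e^{C\sqrt{\ln\Delta}}$;*
3. *a smallest unsatisfiable subset of $U$ has between $cs$ and $s\,e^{C\sqrt{\ln\Delta}}$ clauses.*

*Proof.* The lower bounds follow from Lemma 2 and Tarsi's Lemma.

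Assume the conclusion of Lemma 4. Every assignment falsifies all literals of some triple, and therefore falsifies some path in $U$. So the union of the paths in $U$ is unsatisfiable. This proves (3).

Let $\psi$ be the union of the paths in $P$. If $A_2$ consists of positive literals, then every fitting path in $U$ lies in $P$. We use this in two ways.

First, taking all three sets positive shows that every satisfying assignment of $\psi$ makes fewer than $3M$ variables of $S$ false.

Second, consider the definite clauses on $S$ that $\psi$ entails, and let $Z\subseteq S$ with $2M\le|Z|\le4M$. Take $A_2$ to consist of positive literals on $Z$, and $A_0,A_1$ of negative literals on $S\setminus Z$. A fitting path shows that $Z$ is not closed.

By Observation 1, the false variables in $S$ of all satisfying assignments lie in a single set of size less than $2M$. So $\psi$ entails at least $6M$ variables. Apply Lemma 3 to $6M$ of them in a second copy of $P$. All but $\varepsilon n$ variables then have order at most $|\psi|+\log_2n+K$. Since $\ln n=L+\ln s$, this is at most $s\,e^{O(\sqrt L)}$. ∎

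## 4 Iterative Local Backbones of Dense Formulas

When $s$ is at most a small multiple of $\ln n$, some variables have order $O(s)$. They may be rare, but iteration can use them to reach all the others.

**Lemma 5.** *For every sufficiently large constant $\kappa$ there is $c=c(d,\kappa)>0$ with the following property. Suppose $s\to\infty$ and $s\le c\ln n$. Put $t=\lceil\kappa s\rceil$ and $m=2^q(t+1)$. Then $e^m\le n$ for large $n$, and whp $P$ has at least $N=\lfloor e^{m/3}\rfloor$ backbones of order at most $m$.*

*Proof.* **The gadgets.** Take the complete binary tree of depth $q$. A *gadget* assigns distinct variables to the following $m$ *places*:

- a root variable $x$;
- a branching variable for each inner node of the tree;
- variables $y_{\lambda,1},\dots,y_{\lambda,t}$ for each leaf $\lambda$.

Let $D_\lambda$ be the set of $q$ branching literals on the way to $\lambda$. Put $y_{\lambda,0}=\neg x$ and $y_{\lambda,t+1}=x$. For each $\lambda$ and $1\le i\le t+1$, the gadget also chooses a $q$-element set
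$$E_{\lambda,i}\subseteq D_\lambda\cup\{y_{\lambda,1},\dots,y_{\lambda,i-2}\}.$$
Its clauses are
$$\{\overline{y_{\lambda,i-1}},\ y_{\lambda,i}\}\cup\overline{E_{\lambda,i}} .$$
We call the first two literals the *tail* and the *tip* of the clause. The $t+1$ clauses for one leaf form a *cycle*.

A gadget has $m$ distinct clauses, each with a positive literal. From $\neg x$ and $D_\lambda$, unit propagation along the cycle of $\lambda$ derives $x$. Every assignment satisfies some $D_\lambda$, so the gadget entails $x$.

We claim that every nonempty proper subset $J$ of a gadget has more than $|J|$ variables. From a cycle that it contains only partly, $J$ takes at least as many $y$-variables as clauses. From a cycle that it contains fully, it takes one fewer.

Suppose $J$ contains exactly $h\ge1$ full cycles. Then $h<2^q$, so their leaves have at least $h$ inner nodes as ancestors. These branching variables and $x$ prove the claim. If $h=0$, then either $J$ contains $x$, or each maximal run of consecutive clauses has one more $y$-variable than clauses. The claim follows in both cases.

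**First moment.** Let $b_i$ be the number of choices for $E_{\lambda,i}$, and let $w_i=npb_i\ge(i/(2qs))^q$. Put
$$W=\prod_\lambda\prod_{i=1}^{t+1}w_i\ \ge\ \Big(\frac\kappa{2qe}\Big)^{qm}.$$
Since $h!/(2qs)^h\ge e^{-2qs}$ for all $h$, every subproduct of this product is at least $e^{-2q^2m}$.

Fix a set $R$ of at least $n/(2N)$ variables. Let $X$ count the gadgets in $P$ whose root variable is in $R$. As $m=O(\ln n)$, we have $\mu=\mathbb EX\ge W/(4N)$ for large $n$.

**Second moment.** Fix a gadget $G$. We bound $\sum p^{|G'\setminus G|}$ over the gadgets $G'$ whose set $J$ of clauses shared with $G$ is nonempty and has $|J|+u$ variables. Such a $G'$ can be specified in three steps.

1. Choose $J\subseteq G$. For each clause of $J$, specify its tail, its tip and its leaf in $G'$, and whether it is first or last in its cycle. There are $e^{O(m)}$ choices.
2. Specify the places in $G'$ of the variables of $J$. All but at most $2^q$ clauses of $J$ have $y$-variables as tips, and these tips are distinct. The place of such a tip is determined by the place of the tail and by step 1. So only the other variables need to be placed, and there are at most $m^{u+2^q}$ choices. This determines the positions and the sets $E_{\lambda,i}$ of all clauses of $J$.
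3. Choose the remaining $m-|J|-u$ variables, and the sets $E_{\lambda,i}$ of the unshared clauses.

The number of choices in step 3, multiplied by $p^{m-|J|}$, is at most $n^{-u}$ times the product of the $w_i$ over the unshared clauses. By the bound on subproducts, that product is at most $We^{2q^2m}$.

Hence each $u\ge1$ contributes at most $C^m(m/n)^uW$, where $C\ge1$ depends only on $d$. By the claim, the only other case is that all clauses are shared. Then $u=0$, and the contribution is at most $C^m$. Therefore
$$\frac\Lambda{\mu^2}\le4NC^m\Big(\frac1W+\frac{2m}n\Big).$$

Take $\kappa$ so large that $W\ge(eC)^m$. Then take $c$ so small that $2m(eC)^m\le n$ for large $n$. By (1), $\Pr[X=0]\le8Ne^{-m}$. Apply this to $N$ disjoint sets $R$. The total failure probability is at most $8N^2e^{-m}$, which tends to $0$. ∎

**Theorem 2.** *There is $c>0$ such that, if $s\to\infty$ and $s\le c\ln n$, then whp every variable of $P$ is a backbone of iterative order $\Theta(s)$. If $1\le s=O(1)$, then for every function $\omega(n)\to\infty$, whp every variable has iterative order at most $\omega(n)$.*

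*Proof.* The lower bound is part of Theorem 1.

For the upper bound, instantiate the $N$ backbones of order $O(s)$ given by Lemma 5. Since $N/s\to\infty$, Lemma 3 applies in a second copy of $P$. So whp unit propagation makes at least $n/2$ variables true.

In a third copy, a given remaining variable is the head of no clause with body among these variables with probability $e^{-\Omega(\Delta)}=o(1/n)$. So whp unit propagation reaches every variable. This proves the first assertion.

The second assertion follows by decreasing $p$ until $s$ tends to infinity sufficiently slowly. ∎

Without iteration, a typical variable needs many more clauses. Put
$$k^*=\frac{\ln n}{q\,\ln((\ln n)/s)} .$$

**Theorem 3.** *Suppose $1\le s=o(\ln n)$. Then whp all but at most $\varepsilon n$ variables of $P$ have order between $(1-\varepsilon)k^*$ and $(1+\varepsilon)k^*$. Whp the size of a smallest unsatisfiable subset of $U$ lies in the same interval.*

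*Proof.* Write $\beta=(\ln n)/s$, so that $\beta\to\infty$.

**Lower bounds.** Let $k=(1-\varepsilon)k^*$, which is at most $\ln n$. For $m\le k$ we have
$$(Cm/s)^{qm}\le(C\beta)^{qk}=n^{1-\varepsilon+o(1)}.$$
By Lemma 1, the expected number of variables that lie in a subset with $v\le m\le k$ is at most $k^3n^{1-\varepsilon+o(1)}=o(n)$. The expected number of subsets with $v<m\le k$ is at most $k^3n^{-\varepsilon+o(1)}=o(1)$. Tarsi's Lemma and Markov's inequality give both lower bounds.

**Upper bounds.** Replacing $s$ by $\max(s,\ln\ln n)$ does not increase $p$, and changes $k^*$ by a factor $1+o(1)$. So we may assume $s\to\infty$. Let $t'=\lceil(\ln n)/\ln^2\beta\rceil$. We first find $2t'$ variables that are jointly entailed by $O(s+t')$ clauses.

Divide the $N$ backbones from Lemma 5 into disjoint groups of $q+1$, and order each group. In a second copy of $P$, try to grow the groups one after another. When a group has $i$ members, look for a definite clause whose head is an unused variable and whose body consists of the newest member and $q$ other members. If there is one, add its head to the group. Otherwise abandon the group. Stop when some group has $2t'$ members.

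No clause is examined twice. Since $N\le n^{1/3}$, at least $n/2$ variables are always unused. So, given the past, a step from $i$ members succeeds with probability at least $1-\exp(-\frac12(i/(2qs))^q)$.

The function $z\mapsto-\ln(1-e^{-z^q/2})$ is decreasing and integrable on $(0,\infty)$. Hence each group reaches size $2t'$ with conditional probability at least $e^{-C_1s}$, where $C_1$ depends only on $d$. If $\kappa\ge3C_1$, there are $\Omega(e^{2C_1s})$ groups, so whp some group $T$ succeeds. It is entailed by $O(s)+2t'=o(k^*)$ clauses.

Now apply Lemma 3 to $T$ in a third copy, with $\varepsilon/2$ in place of $\varepsilon$. Since $t'/s=\beta^{1-o(1)}$, we have $\log_\gamma n=(1+o(1))k^*$. Thus, for all but $\varepsilon n/2$ variables $x$, the set $T\cup\{x\}$ is entailed by at most $(1+o(1))k^*$ clauses. This proves the assertion about $P$.

The all-negative clauses of $U$ are independent of $P$. Consider those consisting of $d-1$ variables of $T$ and one such variable $x\notin T$. Their expected number is $\Omega(pn(t')^{q+1})$, which tends to infinity. So whp one of them is present, and it completes an unsatisfiable subset of the required size. ∎

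## 5 Generalized Unit Propagation

The level of a backbone never exceeds its iterative order [9]. We show that in random formulas it is typically smaller by a factor $\Omega(L)$. The lower bound adapts the matching argument of [4].

**Lemma 6.** *Let $\eta,\rho>0$ with $\rho\ge2$. Suppose that every nonempty $B\subseteq\varphi$ with $|B|\le\rho$ has more than $(1+\eta)|B|$ variables. Let $H=\lfloor\eta\rho/4\rfloor$. Then for $k\le H$, the mapping $r_k$ assigns no variable of $\varphi$, and $r_k(\varphi)\ne\{\bot\}$.*

*Proof.* Say that an assignment $\alpha$ to a set $X$ of variables is *$h$-safe* if there is $B\subseteq\varphi$ such that:

1. all variables of $B$ lie in $X$, and $\alpha$ satisfies $B$;
2. $|B|\le\rho/2$ and $|X|\le(1+\eta/2)|B|+h$;
3. every nonempty $B'\subseteq\varphi\setminus B$ with $|B'|\le\rho/2$ has more than $(1+\eta/2)|B'|$ variables outside $X$.

The empty assignment is $0$-safe, and a safe assignment falsifies no clause.

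Let $\alpha$ be $h$-safe with $h<H$, and let $l$ be a literal on a variable $x\notin X$. We show that $\alpha\cup\{l\}$ extends to an $(h+1)$-safe assignment.

Start with $X^*=X\cup\{x\}$ and $B^*=B$. While some $B'$ violates (3) for the pair $(X^*,B^*)$, add $B'$ to $B^*$ and its variables to $X^*$. This maintains $|X^*|\le(1+\eta/2)|B^*|+h+1$. After each addition $|B^*|\le\rho$, so the hypothesis gives $|B^*|\le2(h+1)/\eta\le\rho/2$. At the end, (2) and (3) hold with $h+1$ in place of $h$.

By (3) for the original pair, every subset of $B^*\setminus B$ has at least as many variables outside $X\cup\{x\}$ as clauses. By Hall's theorem, these clauses can be matched to distinct such variables. So $\alpha\cup\{l\}$ extends to an assignment to $X^*$ that satisfies $B^*$.

We now show by induction on $k$ that, if $\alpha$ is $h$-safe and $h+k\le H$, then $r_k$ leaves $\varphi|_\alpha$ unchanged. This is clear for $k=0$. For $k\ge1$, suppose $r_{k-1}(\varphi|_{\alpha\cup\{l\}})=\{\bot\}$ for some literal $l$. By (R1), the same holds for an $(h+1)$-safe extension. This contradicts the induction hypothesis. Taking $\alpha$ empty proves the lemma. ∎

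For the upper bound, we branch on a variable for which *both* values trigger unusually long propagations.

**Lemma 7.** *Let $K'\ge1$ be a constant, let $C=4qK'$, and suppose $s\ge\ln^2n$. Whp the following holds for every consistent set $\alpha$ of $t$ literals with $s/L\le t\le K's$. There is an unassigned variable $z$ such that, from each of $\alpha\cup\{z\}$ and $\alpha\cup\{\neg z\}$, unit propagation in $P$ can derive positive literals on*
$$j(t)=\Big\lfloor\frac L{4q\ln(Cs/t)}\Big\rfloor$$
*further variables.*

*Proof.* Fix $\alpha$ and mark its variables as used. A *trial* picks an unused variable $z$, marks it, and tries to grow two chains of $j=j(t)$ steps, one from $z$ and one from $\neg z$. A step from a literal $l$ looks for a clause
$$\{\overline l,y\}\cup\overline E,\qquad y\text{ an unused variable},\quad E\subseteq\alpha,\quad|E|=q .$$
If there is one, we mark its variable $y$ and continue from $y$. Otherwise the trial fails.

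No clause is examined twice, even in different trials. A trial uses at most $2j+1\le L$ variables. So we can make at least $n/(5L)$ trials while $n/2$ variables remain unused.

Given the past, a step succeeds with probability at least
$$\frac12\min\Big(1,\ \frac{pn}2\binom tq\Big)\ \ge\ \Big(\frac t{Cs}\Big)^q .$$
Hence a trial succeeds with probability at least $(t/(Cs))^{2qj}\ge e^{-L/2}$. All trials fail with probability at most $\exp(-se^{L/2}/(5L))$.

There are at most $(2en/(K's))^{K's}=e^{O(sL)}$ sets $\alpha$. Since $L$ is large and $s\to\infty$, a union bound completes the proof. ∎

**Theorem 4.** *Suppose $\Delta\ge\Delta_0$ and $s\ge\ln^2n$. Then whp:*

1. *every variable of $P$ has level $\Omega(s/\ln\Delta)$, and all but at most $\varepsilon n$ variables have level $O(s/\ln\Delta)$;*
2. *a smallest tree-like resolution refutation of $U$ has size $2^{\Theta(s/\ln\Delta)}$.*

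*Proof.* By Lemma 2, we can apply Lemma 6 to both $P$ and $U$, with $\eta=1/L$ and $\rho=cs$. Together with (R2), this gives the lower bounds.

For the upper bounds, let $K'=8K$, with $K$ as in Lemma 3. We build a decision tree in which every node carries a consistent set $\alpha$ of decided and propagated literals. First branch on $\lceil s/L\rceil$ arbitrary variables. Then, while $|\alpha|\le K's$, branch on the variable given by Lemma 7 and add the propagated literals to $\alpha$.

While $2^{-i-1}K's<|\alpha|\le2^{-i}K's$, each decision adds $\Omega(L/(i+1))$ literals. Only $O(\ln L)$ values of $i$ occur. So the depth of the tree is
$$h\le\Big\lceil\frac sL\Big\rceil+\sum_{i=0}^{O(\ln L)}\Big(1+O\Big(\frac{(i+1)s}{2^iL}\Big)\Big)=O\Big(\frac sL\Big),$$
where we used $s/L\ge\ln n$.

Each leaf carries at least $K's-h\ge2\lceil2Ks\rceil$ positive literals. Apply Lemma 3 to each leaf in a second copy of $P$. As $L$ is large, the total failure probability is at most
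$$2^h\big(e^{-2Ks}+ne^{-\varepsilon n/16}\big)=o(1).$$
So whp, at every leaf, the definite clauses of $P$ derive all but at most $\varepsilon n$ variables from the positive literals of the leaf. The underived variables form a closed set.

A fixed set of size in $[\varepsilon n,2\varepsilon n]$ is closed for the definite clauses of $P$ with probability $e^{-\Omega(\Delta n)}$. Since $\Delta$ is large, whp none of these at most $2^n$ sets is closed. By Observation 1, a single set $Z$ with $|Z|<\varepsilon n$ contains the underived variables of all leaves.

For $x\notin Z$, unit propagation therefore refutes $P|_{\neg x}$ at every leaf. So $r_{h+1}(P|_{\neg x})=\{\bot\}$, and $x$ has level at most $h+2$. This proves (1).

By a similar union bound, whp every set of at least $n/2$ variables spans an all-negative clause of $U$. So unit propagation refutes $U$ at every leaf. This gives a tree-like refutation of size $O(n2^h)=2^{O(s/L)}$. ∎

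**Corollary 1.** *Suppose $\Delta\ge\Delta_0$. If $s=O(\ln^2n)$, then whp $U$ has a tree-like resolution refutation of polynomial size. If $s/\ln^2n\to\infty$, then whp every such refutation has superpolynomial size.*

*Proof.* For the first assertion, decrease $p$ if necessary so that $\ln^2n\le s=O(\ln^2n)$. Then $L=(1-o(1))\ln n$. For the second, use $L\le\ln n$. Both assertions now follow from Theorem 4. ∎

For 3-CNF formulas, the threshold for polynomial-size tree-like refutations is thus of order $n^2/\ln^2n$ clauses. The construction in [3] needs order $n^2/\ln n$.

## 6 Conclusions

For planted $d$-CNF formulas of large density, we have determined the exponent of $\Delta$ in the typical order and iterative order of backbones. We have also shown that the three measures of locality in [9] already differ on random formulas. Iteration gains an unbounded factor when $s=o(\ln n)$, because it can start from rare backbones of small order. Generalized unit propagation gains a factor $\Omega(\ln\Delta)$ when $s\ge\ln^2n$, because it can choose its branching variables adaptively.

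Two questions remain open. First, is the factor $e^{O(\sqrt{\ln\Delta})}$ in Theorem 1 necessary? We have not excluded that the order is $O(s)$, uniformly over all large constant $\Delta$. Second, what happens near the satisfiability threshold, where the experiments of [9] were run? The sparsity argument of [7] gives a linear lower bound there, but our upper bounds require a larger density.
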